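# PERFECT SAMPLING OF MULTIVARIATE HAWKES PROCESSES WITHOUT IMMIGRANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes process with spectral radius one can be stationary with no immigrants, provided that its excitation functions decay like $t^{-1-\alpha}$ with $\alpha<1/2$. Its clusters are infinite, so existing perfect sampling algorithms do not apply. We give an algorithm that generates an exact sample path on a bounded window in finite expected time, for every $\alpha\in(0,1/2)$, from evaluations of the excitation functions and their integrals. The complexity bound holds uniformly up to and including spectral radius one. For a fixed window it is linear in the expected number of events. We also show that the genealogy linking the observed events has finite expected size only for $\alpha<1/3$, and that $1/3$ is the exact threshold for samplers that learn the branching ratio from coin flips.

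## 1 Introduction

Hawkes processes fitted to data often have slowly decaying excitation and a branching ratio close to one. In seismology, aftershock rates follow the Omori power law [16]. In finance, Hardiman et al. [8] estimate a power-law excitation function with total mass close to one. The boundary case is a model in its own right. Brémaud and Massoulié [1] showed that if the excitation function has mass exactly one and decays like $t^{-1-\alpha}$ with $\alpha<1/2$, there is a stationary Hawkes process with finite rate and zero background intensity. Every event of this process has infinitely many ancestors. Simulation from an empty history is useless for it, because no event ever occurs.

Earlier perfect samplers for linear Hawkes processes rely on finite clusters. Møller and Rasmussen [15], building on [2], generate the clusters that begin before time $0$ and end after it, which requires a finite mean cluster length. Chen [3], and Chen and Wang [4] in the multivariate case, obtain finite expected complexity by tilting the total birth time of a cluster. They assume exponential moments and spectral radius $\rho<1$. Petrillo [17, Section S6] avoids conditions on cluster length by generating a cluster from a distinguished event in the window. In one dimension such a cluster has mean size $(1-\rho)^{-2}$, and at $\rho=1$ it is infinite. Kirchner [13] describes this infinite tree as an instance of Kallenberg's backward trees [11], but gives no rule for deciding when all of its events in a window have been found.

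We ask whether the stability assumption of [4] is needed for perfect sampling at all. For power-law excitation it is not. Theorem 1 gives, to our knowledge, the first perfect sampler for a Hawkes process without immigrants, even for one event type. It has finite expected complexity throughout the range of exponents in [1], and the bound is uniform in $\rho\le1$. The algorithm applies size-biasing recursively to pieces of the remote genealogy. Each piece rarely contributes to the window, so the recursion is subcritical although the process is critical. Ancestral lines in the remote past are never generated. They are replaced by coins whose success probabilities involve the resolvent, and we flip these coins exactly in polylogarithmic time. Theorem 2 shows that for $\alpha\ge1/3$ some such shortcut is necessary.

Several ingredients are borrowed. Keeping a size-biased sample with probability one over its size goes back to Karp, Luby and Madras [12], and our outermost step is a variant of that in [17]. Termination by comparison with a subcritical branching process is as in [7]. We also use Wilson's multishift coupling [18] and Huber's Bernoulli factory [10].

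Section 2 describes the model and the assumptions. Section 3 gives the algorithm and bounds its complexity. Section 4 proves the threshold at $\alpha=1/3$.

## 2 Model and Assumptions

### 2.1 Hawkes Process

A $d$-variate Hawkes process $N=(N_1,\dots,N_d)$ has conditional intensities
$$\lambda_j(t)=\lambda_{0,j}+\sum_{i=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,N_i(ds),\tag{1}$$
where $\lambda_{0,j}\ge0$, $h_{ij}\ge0$, and $h_{ij}(t)=0$ for $t\le0$. Let $\bar h_{ij}=\int h_{ij}$ and let $\rho$ be the spectral radius of $\bar h$. The row vector $\Lambda$ of stationary rates satisfies
$$\Lambda=\lambda_0+\Lambda\bar h.\tag{2}$$
We write $|\Lambda|=\sum_j\Lambda_j$. The *resolvent* is the matrix function $u=\sum_{n\ge1}h^{*n}$, and $U(dt)=I\delta_0(dt)+u(t)\,dt$. Under the assumptions below, $u_{ij}(t)$ is positive and finite for all $t>0$ (Proposition 1).

An event is a pair $x=(i_x,t_x)$ of a type and a time. Integrals over events use counting measure times Lebesgue measure. Put $h(x,y)=h_{i_xi_y}(t_y-t_x)$ and define $u(x,y)$ likewise. We add a virtual event $o$ at time $-\infty$, with
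$$h(o,y)=\lambda_{0,i_y},\qquad u(o,y)=\Lambda_{i_y}.$$
For every $x$, including $o$,
$$u(x,y)=h(x,y)+\int u(x,v)h(v,y)\,dv.\tag{3}$$

Fix $T\ge1$ and the window $W=\{1,\dots,d\}\times[0,T]$. We regard sets of events as counting measures and write $|\cdot|$ for their size.

**Definition 1 (Families and lines).**

1. The *family* of $x\ne o$ is the branching process started from $x$ in which each event $v$ has a Poisson process of children with intensity $h(v,\cdot)$. Let $\tau(x)$ be its set of events in $W$, including $x$ if $x\in W$.
2. For $t_x<t_y$, run the following Markov chain from $y$. At state $v'$ it stops with probability $h(x,v')/u(x,v')$, and it moves to $v$ with density $u(x,v)h(v,v')/u(x,v')$. By (3) these add up to one. The *line* $\Gamma(x,y)$ is the set of states visited after $y$.
3. Attach independent families to the events of the line, and set $\xi(x,y)=\sum_{z\in\Gamma(x,y)}\tau(z)$.

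For $x\ne o$, the line equals $z_1,\dots,z_n$, in chronological order, with density $h(x,z_1)\cdots h(z_n,y)/u(x,y)$. These densities have total mass one, so the line is finite. The line $\Gamma(o,y)$ is infinite when $\lambda_0=0$. Define
$$b_{xy}(z)=\frac{u(x,z)u(z,y)}{u(x,y)}.$$

We need three identities. In each, $\Phi\ge0$ is measurable and the random objects on the right are independent.

The chain from $y$ visits $z_n,\dots,z_1,z$ in its first steps with density $u(x,z)h(z,z_1)\cdots h(z_n,y)/u(x,y)$. This is $b_{xy}(z)$ times the density of $\Gamma(z,y)$. Writing $\Gamma_{<z}$ and $\Gamma_{>z}$ for the parts of $\Gamma(x,y)$ before and after $z$, the Markov property gives
$$E\sum_{z\in\Gamma(x,y)}\Phi(z,\Gamma_{<z},\Gamma_{>z})=\int b_{xy}(z)\,E\Phi\big(z,\Gamma(x,z),\Gamma(z,y)\big)\,dz.\tag{4}$$

Next let $x\neq o$ with $t_x<0$. Apply the Mecke equation [14, Theorem 4.1] once for each generation between $x$ and a descendant $w$. Each event on this path retains an independent Poisson process of other children. Hence
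$$E\big[|\tau(x)|\Phi(\tau(x))\big]=\int_W m_x(w)\,E\Phi\big(\tau(x)+\xi(x,w)+\tau(w)\big)\,dw,\tag{5}$$
where $m_x(w)=u(x,w)$.

Finally, for $t_y<0$, applying (4) and then (5) gives
$$E\big[|\xi(x,y)|\Phi(\xi(x,y))\big]=\int\!\!\int_W m_{xy}(z,w)\,E\Phi\big(\xi(x,z)+\xi(z,y)+\tau(z)+\xi(z,w)+\tau(w)\big)\,dw\,dz,\tag{6}$$
where $m_{xy}(z,w)=b_{xy}(z)u(z,w)$.

### 2.2 Stationary Hawkes Process

When $\rho<1$, the stationary process is the union of the families of Poisson immigrants arriving at rates $\lambda_0$ [9]. When $\rho=1$ and $\lambda_0=0$, we follow [1]. For $p<1$, let $N^p$ be the stationary process with excitation $ph$ and background $(1-p)\Lambda$. It has rate vector $\Lambda$. The *critical process* $N=N^1$ is the limit of $N^p$ as $p\uparrow1$. Proposition 2 verifies that this limit exists and satisfies (1).

The *tree of* $w\in W$ consists of $w$, the line $\Gamma(o,w)$, and independent families attached to all these events. Its set of events in $W$ is
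$$\zeta(w)=\xi(o,w)+\tau(w).$$

Let $g(t)=(1+t)^{-1-\alpha}$. We work under the following assumptions.

**Assumption 1.** Equation (2) holds with $\lambda_0\ge0$ and $\Lambda\in(0,\infty)^d$.

**Assumption 2.** There are $\alpha\in(0,1/2)$ and $0<a\le A$ such that $ag(t)\le h_{ij}(t)\le Ag(t)$ for all $i,j$ and $t>0$.

**Assumption 3.** The values $\Lambda,\bar h,\alpha,a,A$ are known, and we can evaluate $h_{ij}(t)$ and $\int_0^th_{ij}$.

**Remark 1.** Multiplying (2) by a right Perron vector shows that $\rho\le1$, with equality exactly when $\lambda_0=0$. The assumptions cover the Omori functions $h_{ij}(t)=k_{ij}(c_{ij}+t)^{-1-\alpha}$ with positive parameters and $\rho\le 1$. No smoothness or monotonicity is required.

We count as one operation each evaluation in Assumption 3, each elementary operation on real numbers (including powers, logarithms and rounding), and each uniform, beta, Poisson, binomial or negative binomial variate. These variates have generators with bounded expected time [5].

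The constants $c,C,K,K_1,K_2$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(d,\alpha,a,A)$. Explicit values can be read off from the proofs. Since $\bar h_{ij}\ge a/\alpha$, equation (2) gives $(a/\alpha)|\Lambda|\le\Lambda_j\le|\Lambda|$.

## 3 Perfect Sampling of Critical Hawkes Process

The algorithm will sample from the densities in (5) and (6). They involve $u$, which has no closed form in general, so we first show how to flip coins with the required probabilities. Let $\varepsilon=|\lambda_0|/|\Lambda|\in[0,1]$ and
$$V(r)=\frac1{\varepsilon+(1+r)^{-\alpha}},\qquad \bar u(r)=V(r)^2g(r)=\frac{(1+r)^{\alpha-1}}{(1+\varepsilon(1+r)^\alpha)^2}.$$
The function $V$ is increasing, $1/2\le V(r)\le(1+r)^\alpha$, and $V(kr)\le k^\alpha V(r)$ for $k\ge1$. The function $\bar u$ is decreasing and at most $(1+r)^{\alpha-1}$. Moreover,
$$\frac{\bar u(s)}{\bar u(s')}\le\frac{g(s)}{g(s')}\le3\qquad\text{if }s\le s'\text{ and }1+s'\le2(1+s).\tag{7}$$

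**Proposition 1.** *There is $K\ge1$ such that the following hold for all $i,j$ and $r>0$.*

1. *$K^{-1}\bar u(r)\le u_{ij}(r)\le K\bar u(r)$.*
2. *A coin with success probability $u_{ij}(r)/(K\bar u(r))$ can be flipped in $O(\log^2(2+r))$ expected operations.*
3. *The same holds for a coin with success probability $\bar u(r)/(2Ku_{ij}(r))$.*

For $d=1$ and $\rho=1$, statement 1 is a two-sided counterpart of the local renewal asymptotics in [6]. We prove it through an estimator that also yields statement 2.

**Proof of Proposition 1.**

*Step 1: the mass of $U$.* Let $r\ge1$. Let $\omega(t)$ be either $1_{[0,r]}(t)$ or $e^{-t/r}$, and put $M=\int\omega h$. The entries of $M$ lie in $[c,C]$. The vector
$$\lambda^\omega=\Lambda(I-M)=\lambda_0+\Lambda\int(1-\omega)h$$
has positive entries, so $M$ has spectral radius below one. Since $\int(1-\omega)g\asymp r^{-\alpha}$, we have $|\lambda^\omega|\asymp|\Lambda|/V(r)$.

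Let $G=\sum_{n\ge0}M^n$. The entrywise inequality $G\ge MGM$ shows that all entries of $G$ are comparable. From $\lambda^\omega G=\Lambda$ we obtain
$$G_{ij}\asymp V(r).\tag{8}$$

The first choice of $\omega$ gives $U_{ij}[0,r]\le CV(r)$. The second gives $\int e^{-t/r}U_{ij}(dt)\ge cV(r)$. For an integer $L\ge1$, the part of this integral over $t>Lr$ is at most $C\sum_{k\ge L}e^{-k}(k+1)^\alpha V(r)$. Taking $L$ to be a large constant gives $U_{ij}[0,Lr]\ge cV(r)$. Therefore $U_{ij}[0,r]\ge cV(r)$ for $r\ge L$.

*Step 2: a bounded unbiased estimator.* Put $h^{(k)}(t)=t^kh(t)$. Expanding $(t_1+\dots+t_n)^2$ in the integral defining $h^{*n}$ and summing over $n$ gives
$$r^2u(r)=(U*h^{(2)}*U)(r)+2\,(U*h^{(1)}*U*h^{(1)}*U)(r).\tag{9}$$
For $r\ge3L$, keep only the first term and restrict both copies of $U$ to $[0,r/3]$. This gives $r^2u_{ij}(r)\ge cV(r)^2r^{1-\alpha}$. For $r\le3L$, use $u_{ij}\ge ag$. The lower bound in statement 1 follows.

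Let $J\ge0$ be the least integer with $r':=2^{J+1}-1\ge r$. Put
$$H=\int_0^{r'}h,\qquad G=(I-H)^{-1},\qquad U'=\sum_{n\ge0}(h1_{[0,r']})^{*n}.$$
The measure $U'$ has total mass $G$ and agrees with $U$ on $[0,r']$. By (8), $G_{kl}\asymp V(r)$. Each symbol $S_{kl}$ below denotes a fresh sample from $U'_{kl}/G_{kl}$.

Let $\tilde h(t)=t^{1+\alpha}h(t)$, whose entries are at most $A$. Let $Z\sim\mathrm{Beta}(1-\alpha,1-\alpha)$ be independent of these samples, and let $\mathrm B$ denote the beta function. Define
$$\phi_{klk'l'}(t)=\mathrm B(1-\alpha,1-\alpha)\,t^{1-2\alpha}\,\tilde h_{kl}(tZ)\,\tilde h_{k'l'}(t(1-Z))$$
for $t>0$, and zero otherwise. Its mean is $(h^{(1)}_{kl}*h^{(1)}_{k'l'})(t)$. For $r\ge1$ set
$$\hat u=\frac1{r^2}\sum_{k,l}G_{ik}G_{lj}\,h^{(2)}_{kl}(r-S_{ik}-S_{lj})+\frac2{r^2}\sum_{k,l,k',l'}G_{ik}G_{lk'}G_{l'j}\,\phi_{klk'l'}(r-S_{ik}-S_{lk'}-S_{l'j}).$$
By (9), $E\hat u=u_{ij}(r)$. Since $1-2\alpha>0$ and $V(r)\le(2r)^\alpha$, we always have
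$$0\le\hat u\le Cr^{-2}\big(V(r)^2r^{1-\alpha}+V(r)^3r^{1-2\alpha}\big)\le K\bar u(r).$$
For $r<1$ take instead $\hat u=\sum_kG_{ik}h_{kj}(r-S_{ik})$. It is unbiased because $u=U*h$, and it is bounded by a constant.

This completes statement 1. Comparing $\hat u/(K\bar u(r))$ with a uniform variate gives the coin in statement 2. It remains to sample $S_{kl}$ in $O((J+1)^2)$ expected operations.

*Step 3: transition counts.* To obtain $S_{kl}$, choose a finite path of types from $k$ to $l$ with probability proportional to its weight, the product of the entries of $H$ along it. Then add one independent birth time, with density $h_{k'l'}1_{[0,r']}/H_{k'l'}$, for each transition $k'\to l'$. Only the number of transitions of each kind is needed.

Say that a path has class $(s,k,l)$ if it goes from $k$ to $l$, has at least one transition, and has all intermediate types at most $s$. The total weights of these classes satisfy $H^{[0]}=H$ and
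$$H^{[s]}_{kl}=H^{[s-1]}_{kl}+\frac{H^{[s-1]}_{ks}H^{[s-1]}_{sl}}{1-H^{[s-1]}_{ss}}.$$
Among independent paths of class $(s,k,l)$, a binomial number avoid $s$ as an intermediate type, and so have class $(s-1,k,l)$. Each of the others splits at its intermediate visits to $s$ into independent pieces: one of class $(s-1,k,s)$, a geometric number of class $(s-1,s,s)$, and one of class $(s-1,s,l)$.

Start with the empty path with probability $1\{k=l\}/G_{kl}$, and otherwise with one path of class $(d,k,l)$. Lowering $s$ to zero produces all transition counts from $O(d^3)$ binomial and negative binomial variates.

The total number $n$ of transitions satisfies $En=(GHG)_{kl}/G_{kl}$ and $En(n-1)=2(GHGHG)_{kl}/G_{kl}$. Hence
$$En^2\le CV(r)^2\le C\,2^{2\alpha J}.\tag{10}$$

*Step 4: adding $n$ birth times without generating them all.* Fix one kind of transition and its count $n$. Divide $[0,r')$ into blocks $I_k=[2^k-1,2^{k+1}-1)$ for $0\le k\le J$. Block $k$ has a known probability of order $2^{-\alpha k}$.

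By (7), the conditional density on each block is within constant factors of the uniform density. It is therefore a mixture of the uniform law, with a constant weight, and a residual law that can be sampled by rejection in $O(1)$ expected operations. Use $O(J+1)$ binomial variates to generate the number $n_k$ of summands in each block, and the number of those that are uniform.

Let $\mu_k=n2^{-\alpha k}$. The expected number of uniform summands in block $k$ is at least $c_1\mu_k$ for a constant $c_1>0$. Let $k^*$ be the largest $k\le J$ with $c_1\mu_k\ge\log(n+2)$. If there is no such $k$, then $n\le C$ and we add the summands directly. We also add them directly if block $k^*$ has no uniform summand. This has probability at most $1/(n+2)$, so it contributes $O(1)$ to the expected cost.

Otherwise put $\ell=2^{k^*}$ and set one uniform summand of block $k^*$ aside. The sum is $S'+Y$, where $Y$ is uniform on $[0,\ell)$ and independent of $S'$. Here $S'$ is $\ell-1$ plus the sum of the other summands. As in [18], draw $Y'$ uniformly on $[0,\ell)$ and return
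$$Y'+\ell\left\lceil\frac{S'-Y'}{\ell}\right\rceil.$$
Given $S'$, this is uniform on $[S',S'+\ell)$, so it has the required law.

To evaluate the ceiling, generate the blocks in decreasing order, including all blocks with $k\ge k^*$. Before block $k<k^*$ is generated, $S'$ is confined to a known interval of length $\Delta_k=\sum_{k'\le k}n_{k'}2^{k'}$. Stop if this interval contains no point of $Y'+\ell\mathbb Z$. Since $Y'$ is independent of the summands, block $k$ is needed with conditional probability at most $\Delta_k/\ell$.

For $k'\le k\le k^*$, the multinomial moments satisfy $En_kn_{k'}\le C\mu_k\mu_{k'}$, because $\mu_k\ge c$. Thus $E[n_k\Delta_k]\le C\mu_k^22^k$. The expected number of summands generated is at most a constant times
$$1+\sum_{k\ge k^*}\mu_k+\sum_{k<k^*}\mu_k^22^{k-k^*}\le1+C\mu_{k^*}+\mu_{k^*}^2\sum_{k\ge1}2^{-(1-2\alpha)k}.$$
The last series converges because $\alpha<1/2$. The maximality of $k^*$ gives $\mu_{k^*}\le C\log(n+2)+\mu_J$, and so $\mu_{k^*}\le C(J+1+n2^{-\alpha J})$. Averaging over $n$ with (10) gives expected cost $O((J+1)^2)$. This proves statement 2.

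*Step 5: the reciprocal.* Huber [10] proves the following. Given $\kappa>1$ and $\delta\in(0,1)$, and coins of unknown success probability $q'$ with $\kappa q'\le1-\delta$, one can flip a $\kappa q'$-coin with at most $9.5\kappa/\delta$ expected flips. His procedure uses a bounded number of operations per flip.

Let $q=u_{ij}(r)/(K\bar u(r))$ and $\delta=1/(2K^2)$, so that $q\ge2\delta$. Then $(1-q)/(1-\delta)\le1-\delta$, and we can flip coins with success probability $(1-q)/(1-\delta)$. Draw $n\ge0$ with probability $\delta(1-\delta)^n$, flip $n$ such coins, and declare success if all succeed. The success probability is
$$\sum_{n\ge0}\delta(1-q)^n=\frac\delta q=\frac{\bar u(r)}{2Ku_{ij}(r)}.$$
The expected number of $q$-coins is bounded, so Wald's identity gives statement 3. ∎

We next describe the target distribution in terms of $\zeta$. For $\rho=1$ this is a multivariate form of the construction in [1, 13], which we include for completeness.

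**Proposition 2.** *Each $\zeta(w)$ is almost surely finite. Generate a Poisson process on $W$ with intensity $\Lambda_{i_w}$. For each of its points $w$, generate $\zeta(w)$ independently and keep it with probability $1/|\zeta(w)|$.*

1. *If $\rho<1$, the sum of the kept configurations has the law of the stationary Hawkes process on $W$.*
2. *If $\rho=1$, then $N^p$ converges in total variation on every bounded window as $p\uparrow1$. The limit is a stationary Hawkes process with $\lambda_0=0$ and rate vector $\Lambda$. Its law on $W$ is that of the sum of the kept configurations.*

**Proof of Proposition 2.** By Proposition 1, both $b_{ow}(z)$ and $E|\tau(z)|$ are at most $C_T(1+|t_z|)^{\alpha-1}$, where $C_T$ may depend on $T$. Since $2\alpha-2<-1$, identity (4) gives $E|\zeta(w)|<\infty$.

(1) The nonempty traces on $W$ of the immigrants' families form a Poisson process of configurations. Its intensity assigns to a set $\mathcal B$ of nonempty configurations the mass
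$$\int h(o,x)\,E\sum_{w\in\tau(x)}\frac{1_{\mathcal B}(\tau(x))}{|\tau(x)|}\,dx=\int_W\Lambda_{i_w}\,E\frac{1_{\mathcal B}(\zeta(w))}{|\zeta(w)|}\,dw.$$
The equality follows from the Mecke equation as in (5). Indeed, the path from an immigrant to $w$ has weight $h(o,z_1)\cdots h(z_n,w)$, which is $\Lambda_{i_w}$ times the density of $\Gamma(o,w)$. The case $n=0$ corresponds to $w$ being the immigrant. The right side is the intensity of the kept configurations.

(2) For the model $N^p$, the chain defining $\Gamma(o,w)$ stops with probability $1-p$ at each step and otherwise moves as in the critical model. Its offspring processes are $p$-thinnings of the critical ones. Its tree is therefore obtained by deleting each edge of the critical tree independently with probability $1-p$ and keeping the component of $w$. Call the resulting trace $\zeta^p(w)$.

Finitely many edges connect the points of $\zeta(w)$, so $P(\zeta^p(w)=\zeta(w))\to1$. Part (1) now gives convergence in total variation to the stated law. This applies to every bounded window, so the limits define a simple stationary process $N$.

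The construction gives $EN(W)=|\Lambda|T=EN^p(W)$. Counts on bounded windows are thus uniformly integrable as $p\uparrow1$, and $N$ has rate vector $\Lambda$.

Let $\mathcal A$ be an event determined by a bounded interval ending at $s$, and let $s'>s$. For $N^p$ we have
$$E[1_{\mathcal A}N^p_j(s,s']]=E\Big[1_{\mathcal A}\int_s^{s'}\lambda^p_j(t)\,dt\Big].$$
Events before time $s-D$ contribute at most $C|\Lambda|(s'-s)D^{-\alpha}$ to the right side, uniformly in $p\le1$. The remaining terms converge by uniform integrability. Let $p\uparrow1$ and then $D\to\infty$. A monotone class argument shows that $N$ satisfies (1) with $\lambda_0=0$. ∎

It remains to sample $\zeta(w)$, although the tree of $w$ is infinite. Put
$$R=(K_2T)^{1/(1-2\alpha)},$$
where $K_2\ge2$ is chosen below. Call an event *far* if its time is less than $-R$, and *near* if its time is in $[-R,T]$. For an event $x$ with negative time write $|x|=-t_x$. To *draw from a subprobability density* $m$ means to return a point with density $m$, or nothing with the remaining probability $1-\int m$.

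**Proposition 3.** *For a sufficiently large constant $K_2$, the following hold.*

1. *For far $x$ and $y$, the densities $m_x$, $m_{xy}$ and $m_{oy}$ have mass at most $1/10$. We can draw from each using $O(1)$ operations and at most four coins from Proposition 1.*
2. *One step from $y$ of the chain defining $\Gamma(x,y)$ can be generated in $O(\log^2(2+t_y-t_x))$ expected operations if $x\ne o$, and in $O(1)$ if $x=o$.*
3. *If $w\in W$ and $x$ is far or equals $o$, the expected number of near events on $\Gamma(x,w)$ is $O(R^\alpha)$.*

**Proof of Proposition 3.** (1) For $x\ne o$, put $s=t_z-t_x$ and $s'=t_y-t_z$. By (7),
$$\frac{\bar u(s)\bar u(s')}{\bar u(s+s')}\le3\bar u(\min(s,s'))\le3\big(s^{\alpha-1}+s'^{\,\alpha-1}\big).$$
Now $b_{xy}(z)$ equals $2K^3\bar u(s)\bar u(s')/\bar u(s+s')$ times the success probabilities of three coins from Proposition 1. Similarly, $b_{oy}(z)$ equals $(\Lambda_{i_z}/\Lambda_{i_y})K\bar u(s')$ times the success probability of one coin. In particular,
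$$b_{xy}(z)\le C\big((t_z-t_x)^{\alpha-1}+(t_y-t_z)^{\alpha-1}\big),\qquad t_x<t_z<t_y,\tag{11}$$
where the first term is absent for $x=o$.

Also, $\bar u(t_w-t_z)\le|z|^{\alpha-1}$ for far $z$ and $w\in W$. With $K_1=\max(6K^4,\alpha K^2/a)$, define the proposals
$$\pi_x(w)=K|x|^{\alpha-1},$$
$$\pi_{xy}(z,w)=K_1|z|^{\alpha-1}\Big((t_y-t_z)^{\alpha-1}1\{t_z<t_y\}+(t_z-t_x)^{\alpha-1}1\{t_x<t_z<0\}\Big).$$
The second term is omitted for $x=o$. Each ratio $m/\pi$ is a computable number in $[0,1]$ times at most four coin probabilities. The proposals have masses
$$KdT|x|^{\alpha-1}\qquad\text{and}\qquad K_1d^2T\Big(\mathrm B(\alpha,1-2\alpha)|y|^{2\alpha-1}+\mathrm B(\alpha,\alpha)|x|^{2\alpha-1}\Big).$$
Both are at most $CTR^{2\alpha-1}=C/K_2$. Choose $K_2$ to make this at most $1/10$.

Under the normalized proposals, $w$ and the type of $z$ are uniform. The two terms of $\pi_{xy}$ correspond to $|z|=|y|/Z$ with $Z\sim\mathrm{Beta}(1-2\alpha,\alpha)$, and to $|z|=|x|Z$ with $Z\sim\mathrm{Beta}(\alpha,\alpha)$.

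To draw from $m$, make a proposal with probability $\int\pi$ and accept it with probability $m/\pi$. Proposals with $t_z\notin(t_x,t_y)$ are rejected before any coin is flipped.

(2) Let $x\ne o$ and $r=t_y-t_x$. The step has law proportional to $h(x,y)\delta_x+u(x,v)h(v,y)\,dv$, where the atom means stopping. With $s=t_v-t_x$, the density is within constant factors of $\bar u(s)g(r-s)$.

Cut $(0,r)$ wherever $1+s$ or $1+r-s$ is a power of two. This gives $O(\log(2+r))$ intervals, on each of which both factors vary by a ratio of at most three. The resulting step-function envelope, together with the known atom, gives a rejection sampler with acceptance probability at least $c$. Each trial uses at most one coin.

For $x=o$ and $i_y=j$, stop with probability $\lambda_{0,j}/\Lambda_j$, and move to type $i$ with probability $\Lambda_i\bar h_{ij}/\Lambda_j$. Sample the birth time from $h_{ij}/\bar h_{ij}$ by rejection from the density $\alpha g$.

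(3) Integrate (11) over $[-R,T]$ and use $R\ge T$. ∎

We can now state the algorithm. All calls use fresh randomness. Configurations are stored as linked lists with their sizes, so adding two of them takes $O(1)$ operations.

**Algorithm 1 (Sampling $\tau$ and $\xi$).**

FAMILY$(x)$:

1. If $x$ is near, simulate its family generation by generation, discarding events after time $T$. Return the events in $W$.
2. If $x$ is far, draw $w$ from $m_x$. If nothing is drawn, return $\emptyset$.
3. Set $\sigma=\text{FAMILY}(x)+\text{LINE}(x,w)+\text{FAMILY}(w)$.
4. Return $\sigma$ with probability $1/|\sigma|$, and $\emptyset$ otherwise.

LINE$(x,y)$, where $x$ is far or equals $o$:

1. If $y$ is near, generate one step of the chain from $y$. If the chain stops, return $\emptyset$. If it moves to $v$, return $\text{FAMILY}(v)+\text{LINE}(x,v)$.
2. If $y$ is far, draw $(z,w)$ from $m_{xy}$. If nothing is drawn, return $\emptyset$.
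3. Set $\sigma=\text{LINE}(x,z)+\text{LINE}(z,y)+\text{FAMILY}(z)+\text{LINE}(z,w)+\text{FAMILY}(w)$.
4. Return $\sigma$ with probability $1/|\sigma|$, and $\emptyset$ otherwise.

**Algorithm 2 (Sampling $N$ on $W$).**

1. Generate a Poisson process on $W$ with intensity $\Lambda_{i_w}$.
2. For each of its points $w$, set $\zeta=\text{LINE}(o,w)+\text{FAMILY}(w)$ and keep $\zeta$ with probability $1/|\zeta|$.
3. Return the sum of the kept configurations.

The configurations $\sigma$ and $\zeta$ always contain $w$, so the acceptance probabilities are well defined.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 terminates almost surely. Its output has exactly the law of the stationary Hawkes process on $[0,T]$, whether $\rho<1$ or $\rho=1$. The expected number of operations is at most*
$$C\big(1+|\Lambda|\,T^{1/(1-2\alpha)}\big),\tag{12}$$
*where $C$ depends only on $(d,\alpha,a,A)$.*

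**Proof of Theorem 1.** A *far call* is FAMILY$(x)$ with $x$ far or LINE$(x,y)$ with $y$ far.

*Termination.* A call LINE$(x,w)$ with $w\in W$ follows the exact chain until it stops or reaches a far state. By Proposition 3, it takes $O(R^\alpha)$ steps in expectation. It then issues at most two far calls.

Each near family has $O(R^\alpha)$ expected events up to time $T$, by Step 1 of the proof of Proposition 1. Each such event costs $O(1)$ expected operations.

The *children* of a far call are the far calls that it issues directly or through its call of LINE with second argument $w$. A far call has at most five children, and it has none with probability at least $9/10$. Starting from one far call, the expected number of far calls in generation $n$ is therefore at most $2^{-n}$. The algorithm terminates almost surely.

*Exactness.* Suppose that the children of a far call return independent samples with the correct laws. Near families are exact by construction, and the near part of LINE is exact by the Markov property. Thus $\sigma$ has the law of the configuration on the right side of (5) or (6).

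Let $\mathcal B$ be a set of nonempty configurations, and apply those identities with $\Phi(\sigma)=1_{\mathcal B}(\sigma)/|\sigma|$. They show that the call returns a member of $\mathcal B$ with probability $P(\tau(x)\in\mathcal B)$ or $P(\xi(x,y)\in\mathcal B)$, respectively. The remaining probability is assigned to $\emptyset$. Hence the call has the correct law.

Now replace all far calls in generation $n$ by independent samples with the correct laws. By induction on the generations, the modified procedure is exact. It can be coupled to differ from the original only if generation $n$ is reached, which has probability at most $2^{-n}$. Letting $n\to\infty$ shows that FAMILY and LINE are exact. Proposition 2 then gives the law of the output.

*Complexity.* For $D\ge R$, put $\kappa(D)=R^{2\alpha}+R^\alpha\log^2D$.

First consider a far call whose arguments do not include $o$ and have times at least $-D$. In this call and its descendants, every coin and every step of a chain involves only times in $[-D,T]$. Each costs $O(\log^2D)$ expected operations. The expected work of a single far call, excluding its children, is therefore $O(\kappa(D))$. The expected number of far calls is at most two, so the whole call costs $O(\kappa(D))$.

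Next consider LINE$(o,y)$ with $y$ far. It makes a proposal with probability at most $1/10$, and that proposal has $|z|=|y|/Z$ with $Z\sim\mathrm{Beta}(1-2\alpha,\alpha)$. Its only possible child involving $o$ is LINE$(o,z)$. Given $z$, all its other work has expected cost $O(\kappa(|z|))$ by the preceding paragraph. With independent copies $Z_k$ of $Z$, the total expected cost is at most
$$C\sum_{n\ge0}10^{-n}\,E\,\kappa\!\left(\frac{|y|}{Z_1\cdots Z_{n+1}}\right)\le C\kappa(|y|),$$
because $E\log^2Z<\infty$.

Finally, consider LINE$(o,w)$ with $w\in W$. Its near part costs $O(R^{2\alpha})$. Let $v$ be its first far state, if there is one. The event $|v|>R+s$ requires a step longer than $s$ from $w$ or from a near state. Each step has conditional probability at most $Cs^{-\alpha}$ of being that long. Therefore
$$P(|v|>R+s)\le C(R/s)^\alpha.$$
It follows that the two far calls at $v$ have expected cost $O(R^{2\alpha}+R^\alpha\log^2R)=O(R^{2\alpha})$.

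Each point in Step 1 of Algorithm 2 thus costs $O(R^{2\alpha})$, and there are $|\Lambda|T$ such points on average. Since $TR^{2\alpha}\asymp T^{1/(1-2\alpha)}$, this proves (12). ∎

**Remark 2.** Nothing is truncated at time $-R$. That time only separates two exact methods of simulation. The expected output size is $|\Lambda|T$, so for fixed $T$ the bound (12) is optimal up to its constant, uniformly over the models in Assumptions 1–3.

## 4 The Cost of Tracing the Genealogy

The algorithms in [3, 4] generate every event that links two observed events of a cluster. Algorithm 1 does not, and we now show that this matters.

Throughout this section $\rho=1$ and $T=1$, so $R$ is a constant. Let $Q(w)$ be the number of edges in the smallest subtree of the tree of $w$ that contains $\zeta(w)$.

We also consider the following sampling problem. The functions $h$ and the vector $\Lambda$ are known. The branching ratio $p\in(0,1]$ is unknown and is accessible only through independent coins with success probability $p$. A *coin sampler* must terminate almost surely and return an exact sample of $N^p$ on $W$, for every $p$. Only coin flips are counted, and all other computation and randomness are free.

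**Theorem 2.**

1. *If $\alpha<1/3$, then $\sup_{w\in W}EQ(w)<\infty$. If $1/3\le\alpha<1/2$, then $E[Q(w)/|\zeta(w)|^2]=\infty$ for every $w\in W$.*
2. *A coin sampler with a finite expected number of flips at $p=1$ exists if and only if $\alpha<1/3$.*

**Proof of Theorem 2.** Here $\varepsilon=0$, so $u_{ij}(r)\asymp(1+r)^{\alpha-1}$.

(1) The number $Q(w)$ is at most the sum of the tree distances from $w$ to the other points $w'$ of $\zeta(w)$. By (11), $E|\Gamma(x,y)|\le C(t_y-t_x)^\alpha$ for $x\ne o$. Ancestors and descendants of $w$ in $W$ therefore contribute $O(1)$ to the expected sum. Classify the other points by their latest common ancestor $z$ with $w$. By (4) and the Mecke equation, they contribute
$$\int\!\!\int_W b_{ow}(z)\,u(z,w')\big(2+E|\Gamma(z,w)|+E|\Gamma(z,w')|\big)\,dw'\,dz\le C\int_{-\infty}^1(1+|t|)^{3\alpha-2}\,dt.$$
This is finite for $\alpha<1/3$.

For the lower bound, take a far event $z\in\Gamma(o,w)$. If a family attached to an earlier event of the line meets $W$, then the edge from $z$ to its parent is counted by $Q(w)$. Identity (4) gives
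$$E\frac{Q(w)}{|\zeta(w)|^2}\ge\int_{\text{far}}b_{ow}(z)\,E\frac{1\{\xi(o,z)\ne\emptyset\}}{(|\xi(o,z)|+X)^2}\,dz,$$
where $X=|\tau(z)|+|\xi(z,w)|+|\tau(w)|$ is independent of $\xi(o,z)$. Let $\sigma$ be the configuration on the right side of (6), applied to $\xi(o,z)$. The inner expectation equals
$$\int\!\!\int_W m_{oz}(z',w')\,E\frac1{|\sigma|(|\sigma|+X)^2}\,dw'\,dz'.$$

The means of $|\sigma|$ and $X$ are bounded by a constant. Indeed, each far piece has mean size at most $1/10$, and the near pieces have total mean size $O(R^{2\alpha})=O(1)$. By Jensen's inequality, the last expectation is at least $(E|\sigma|+EX)^{-3}\ge c$.

Restricting $z'$ to $|z|<|z'|<2|z|$ shows that $m_{oz}$ has mass at least $c|z|^{2\alpha-1}$. Since $b_{ow}(z)\ge c|z|^{\alpha-1}$,
$$E\frac{Q(w)}{|\zeta(w)|^2}\ge c\int_R^\infty s^{3\alpha-2}\,ds.$$
This is infinite for $\alpha\ge1/3$.

(2) Suppose $\alpha<1/3$. For each Poisson point $w$ in Proposition 2, sample the finite subtree connecting $\zeta(w)$. Its law does not involve $p$. Flip one coin per edge to obtain $\zeta^p(w)$, and keep this configuration with probability $1/|\zeta^p(w)|$. This is a coin sampler, and its expected number of flips is finite by part (1).

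Conversely, suppose that a coin sampler uses $F$ flips at $p=1$. Run it at $p$ and at $1$ with the same auxiliary randomness. The outputs agree whenever the first $F$ flips of the $p$-coin succeed, so they differ with probability at most $(1-p)EF$.

By Proposition 2, $P(N^p(W)=0)=e^{-\chi(p)}$, where
$$\chi(p)=\int_W\Lambda_{i_w}E\frac1{|\zeta^p(w)|}\,dw\le|\Lambda|.$$
Consequently,
$$\chi(p)-\chi(1)\le e^{|\Lambda|}(1-p)\,EF.$$

Always $\zeta^p(w)\subseteq\zeta(w)$. Given the critical tree, exactly one of the $Q(w)$ edges is deleted with probability $Q(w)(1-p)p^{Q(w)-1}$. In that case at least one point is separated from $w$, so
$$\frac1{|\zeta^p(w)|}-\frac1{|\zeta(w)|}\ge\frac1{|\zeta(w)|^2}.$$
Divide by $1-p$ and let $p\uparrow1$. Monotone convergence gives
$$\int_W\Lambda_{i_w}E\frac{Q(w)}{|\zeta(w)|^2}\,dw\le e^{|\Lambda|}EF.$$
Part (1) now forces $EF=\infty$ for $\alpha\ge1/3$. ∎

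**Remark 3.** The configurations kept in Proposition 2 are linked by $\int_W\Lambda_{i_w}E[Q(w)/|\zeta(w)|]\,dw$ edges on average. This is infinite for $\alpha\ge1/3$, so any method that lists those edges has infinite expected cost.

A routine that returns the children of an event under $ph$ can be imitated by thinning, with a bounded expected number of coins. Hence a sampler that is exact for all $p$, and learns $p$ only from such a routine, also needs infinitely many expected calls at $p=1$ when $\alpha\ge1/3$. Algorithm 2 avoids both obstructions by using evaluations of the excitation functions to skip remote lines.

## 5 Conclusion

Neither immigrants nor finite clusters are necessary for perfect sampling of a Hawkes process. For excitation functions of order $t^{-1-\alpha}$ with $\alpha<1/2$, a bounded window can be sampled exactly at a cost that stays bounded, for a given event rate, as the spectral radius reaches one. For $\alpha\ge1/3$ this holds even though the genealogy of the sample has infinite expected size.

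The results are theoretical: we have not optimized the constants or implemented the algorithm. We do not know whether the dependence on $T$ in (12) can be made linear. It also remains to treat networks in which some excitation functions vanish or have different tail exponents.

## References

[1] P. Brémaud and L. Massoulié. Hawkes branching point processes without ancestors. *Journal of Applied Probability* 38 (2001), 122–135.

[2] A. Brix and W. S. Kendall. Simulation of cluster point processes without edge effects. *Advances in Applied Probability* 34 (2002), 267–280.

[3] X. Chen. Perfect sampling of Hawkes processes and queues with Hawkes arrivals. *Stochastic Systems* 11 (2021). arXiv:2002.06369.

[4] X. Chen and X. Wang. Perfect sampling of multivariate Hawkes processes. arXiv:2007.05940 (2020).

[5] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[6] R. A. Doney. One-sided local large deviation and renewal theorems in the case of infinite mean. *Probability Theory and Related Fields* 107 (1997), 451–465.

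[7] P. A. Ferrari, R. Fernández and N. L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Processes and their Applications* 102 (2002), 63–88.

[8] S. J. Hardiman, N. Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. *European Physical Journal B* 86 (2013), 442.

[9] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability* 11 (1974), 493–503.

[10] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25 (2016), 577–591.

[11] O. Kallenberg. Stability of critical cluster fields. *Mathematische Nachrichten* 77 (1977), 7–43.

[12] R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10 (1989), 429–448.

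[13] M. Kirchner. A note on critical Hawkes processes. arXiv:1706.03975 (2017).

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] J. Møller and J. G. Rasmussen. Perfect simulation of Hawkes processes. *Advances in Applied Probability* 37 (2005), 629–646.

[16] Y. Ogata. Statistical models for earthquake occurrences and residual analysis for point processes. *Journal of the American Statistical Association* 83 (1988), 9–27.

[17] G. Petrillo. When is a Hawkes process a Cox process? arXiv:2612.26908 (2026).

[18] D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications 26. American Mathematical Society, 2000.
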